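# In Which Norms Can PCA Be Learned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hazan and Ma model unsupervised learning as compression that competes with a hypothesis class. We ask for which reconstruction norms the simplest class, that of all $k$-dimensional subspaces, can be learned efficiently. We give one polynomial-time improper learner that covers every norm invariant under sign changes of the coordinates, and every unitarily invariant norm on matrix-valued data. It has approximation ratio $1+\varepsilon$ and code length $\tilde O(k^4/\varepsilon^4)$, and it accesses the norm only through an oracle. Symmetry cannot be dropped. For general norms on $\mathbb R^d$, the best ratio achievable with polynomially many samples and oracle calls is $\tilde\Theta(\sqrt k)$, even for nonlinear codes of $d/4$ bits.

## 1 Introduction

In the framework of Hazan and Ma [HM16], a learner sees examples from an arbitrary distribution and returns an encoder and a decoder. The pair should reconstruct fresh examples about as well as the best member of a hypothesis class. It may use a somewhat longer code, and this freedom makes some hard classes tractable.

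Their three examples have something in common. PCA fits a linear decoder in the Euclidean norm. Their dictionary learner competes with a linear decoder in the $\ell_1$ norm. Their spectral autoencoder fits a linear decoder to the matrices $xx^\top$ in the operator norm. Each of the last two needs its own relaxation, and each needs a bound on the scale of the hypothesis, which then enters the code length. This suggests treating the norm as the variable.

> *For which norms can an efficient learner, using a short code, match the best $k$-dimensional linear decoder, with no restriction on that decoder?*

**Main results.** We show that symmetry of the norm suffices, and that without it the task is impossible.

1. If the norm is unconditional, or is a unitarily invariant norm on matrices, then ratio $1+\varepsilon$ is achievable in polynomial time with code length $\tilde O(k^4/\varepsilon^4)$ (Theorems 4.1 and 4.2). This covers Orlicz, top-$m$, nested mixed and overlapping group norms, as well as the nuclear, operator, Schatten and Ky Fan norms. The bounds are the same for all of them.

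2. For a general norm, $T$ samples and oracle calls cannot beat the ratio $\Omega(\sqrt{k/\log T})$, even with unlimited computation and an arbitrary code of $d/4$ bits (Theorem 3.2). The ratio $O(\sqrt k)$ is always achievable. The lower bound survives invariance under any small group and, for matrices, under all rotations on one side.

**Structure of this paper.** Section 2 fixes the model, and Section 3 treats general norms. Section 4 presents the learner for invariant norms, which Section 5 analyzes. Standard arguments are in the appendices.

### 1.1 Previous work

When each example is measured in the Euclidean norm, subspace approximation is well understood [CW15]. Mirsky's theorem [Mir60] handles unitarily invariant norms of the whole data matrix. It does not apply here, where each *example* is a matrix and the subspace is an arbitrary space of matrices.

Beyond the Euclidean case, research has concentrated on losses that are sums over coordinates. Proper learning is NP-hard for $\ell_1$ [GV18]. The approximation schemes for $\ell_p$ in [BBB+19, MW21, ABH26] take time exponential in $k$.

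Selecting a subset of the examples gives polynomial-time algorithms with ratio polynomial in $k$ [SWZ17, CGK+17, SWZ19, MW21, WY23]. For $\ell_1$ and $\ell_\infty$ the ratio is $\tilde O(\sqrt k)$, and subset selection cannot do much better [SWZ17, WY23]. Those lower bounds concern one type of algorithm, whereas ours concerns all learners in the oracle model.

The closest positive result is by Woodruff and Yasuda [WY23]. For entrywise $\ell_p$ with $2<p<\infty$, they obtain ratio $1+\varepsilon$ in dimension $\tilde O(k^{p/2-2/p+1}/\varepsilon^{1+2/p})$. This is smaller than our dimension for small $p$, but its exponent grows with $p$. We know of no earlier constant-ratio algorithm with short codes for general unconditional norms, or even for the nuclear norm.

We borrow several tools:

- Rounding a factorization norm by random projection appears in [LS09].
- Our semidefinite constraints are those of [NRV14], and Lemma 5.4 is an explicit case of the noncommutative Grothendieck inequality [Pis78, Haa85].
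- The pinching inequality is from [Hay02].
- Our search follows the round-or-cut paradigm [CFLP00], using the relaxation method [MS54].
- John's ellipsoid, and the passage from additive to relative error, are both used in [WY23].
- Hiding a body behind the Euclidean ball is a classical source of oracle lower bounds [BF87, BLN21]. We combine it with the Johnson–Lindenstrauss approximation of the identity by a low-rank matrix (see [Alo09]).

## 2 Linear decoders under a general norm

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, and let $\mathcal D$ be an arbitrary distribution on its unit ball. The loss of an encoder and decoder is $\mathbb E_{x\sim\mathcal D}\|x-\mathrm{dec}(\mathrm{enc}(x))\|$. For $k\le d$, the class $\mathcal H_k$ consists of the pairs
$$\mathrm{enc}(x)=\arg\min_{y\in\mathbb R^k}\|x-Ay\|,\qquad \mathrm{dec}(y)=Ay,\qquad A\in\mathbb R^{d\times k}.$$
These are the optimization encodings of [HM16, Section 4] with both norm constraints removed. Their best loss is
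$$\mathrm{opt}_k(\mathcal D)=\min_{\dim F\le k}\mathbb E\,\mathrm{dist}(x,F).$$

**Definition 2.1.** An algorithm learns $\mathcal H_k$ with *length* $L$, *ratio* $\alpha$ and *bias* $\delta$ if, for every $\mathcal D$, with probability $1-\beta$ it returns an $L$-bit code with loss at most $\alpha\cdot\mathrm{opt}_k(\mathcal D)+\delta$.

The norm is given by an oracle. On input $x$ it returns $\|x\|$ and a subgradient $g$, meaning that $\|g\|_*\le1$ and $\langle g,x\rangle=\|x\|$. At the origin it returns $g=0$. We assume that
$$d^{-2}\|x\|_2\le\|x\|\le d^2\|x\|_2. \tag{2.1}$$
As in [HM16], we compute with real numbers and count eigendecompositions and convex programs as polynomial-time steps. The only convex programs we need are semidefinite programs and nearest-point problems for a subspace.

Learning reduces to fitting a subspace to a sample. The following lemma is proved in Appendix A.

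**Lemma 2.2.** A sample of size $N=O\big((d^2\log(2d/\delta)+\log(2/\beta))/\delta^2\big)$ ensures that, with probability $1-\beta$, every subspace $V$ satisfies
$$\Big|\frac1N\sum_j\mathrm{dist}(x_j,V)-\mathbb E\,\mathrm{dist}(x,V)\Big|\le\delta .$$
Each $V$ gives an efficient code with $O(\dim V\cdot\log(2d/\delta))$ bits and error at most $\mathrm{dist}(x,V)+\delta$.

**Notation.** Fix $q\in[1,\infty]$; learning uses only $q=1$. For $X=(x_1,\dots,x_N)$, let $\|X\|_{(q)}$ be the $\ell_q$ norm of $(\|x_j\|)_j$, and let $\|\cdot\|_{(q)}^*$ be the dual norm. Let $\mathrm{cost}(X,V)$ be the $\ell_q$ norm of $(\mathrm{dist}(x_j,V))_j$, and let $\mathrm{opt}_k(X)$ be its minimum over $\dim V\le k$.

Matrices carry the trace inner product, and $E_+$ is the positive part of a symmetric matrix $E$. The notation $\tilde O$ hides powers of $\log(dN/\delta\beta)$.

## 3 General norms: a square-root barrier

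### 3.1 Warm up: spanning by examples

The subset selection method of [CGK+17, SWZ19, MW21, WY23] works in every norm. The following statement is essentially theirs. Appendix B proves it in the form we need.

**Lemma 3.1.** For any norm, one can find in polynomial time, with probability $1-\beta$, a subspace $V_0$ such that
$$\dim V_0\le32k\log_2(2N),\qquad \mathrm{cost}(X,V_0)\le27\sqrt k\cdot\mathrm{opt}_k(X).$$

### 3.2 No short code does much better

**Theorem 3.2.** Let $d\ge12$, let $\Gamma$ be a finite group of orthogonal maps of $\mathbb R^d$, and suppose that
$$t:=\sqrt{12\ln\big(800(T+1)^3|\Gamma|\big)/k}\;\le\;1 .$$
Consider any randomized learner that uses $T$ samples and codewords of $\lfloor d/4\rfloor$ bits. Suppose that training, followed by encoding and decoding one example, makes at most $T$ oracle calls.

Then there are a $\Gamma$-invariant norm satisfying (2.1) and a distribution on its unit ball such that $\mathrm{opt}_k(\mathcal D)\le t$, while with probability at least $3/5$ the learned code has loss at least $1/4$.

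*Proof.* Draw $M=10(T+1)^2$ independent uniform points $p_i\in\{\pm1/\sqrt d\}^d$, and let $\mathcal D$ be uniform on this list. Independently draw a uniform matrix $\Phi\in\{\pm1/\sqrt k\}^{k\times d}$. Put $w_i=p_i-\Phi^\top\Phi p_i$, and define
$$K=\{u:\ \|u\|_2\le1,\ |\langle u,\gamma w_i\rangle|\le t\ \text{ for all } i\le M,\ \gamma\in\Gamma\},\qquad \|x\|=\max_{u\in K}\langle u,x\rangle .$$
This norm is $\Gamma$-invariant and at most $\|\cdot\|_2$. It satisfies (2.1) because $\|w_i\|_2\le d$ and $t\ge1/d$. Since $\|w_i\|\le t$, the range of $\Phi^\top$ shows that $\mathrm{opt}_k(\mathcal D)\le t$.

Consider a *reference run*, in which the samples and a test point $x$ come from $\mathcal D$, but the oracle answers for the Euclidean norm. Let $\hat x$ be the decoded point.

The $T+1$ sampled indices are distinct except with probability $1/20$. Given that they are distinct, the examples are independent and uniform on the cube. Condition also on the training examples and on all coins. The decoder then has at most $2^{d/4}$ possible outputs $z$, and they are independent of $x$.

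If $\|x-z\|_2<1/2$, then $\langle x,z/\|z\|_2\rangle>\sqrt3/2$. By Hoeffding's inequality this has probability at most $e^{-3d/8}$. Since $2^{d/4}e^{-3d/8}\le1/10$, the reference run has $\|x-\hat x\|_2\ge1/2$ with probability at least $17/20$.

Let $U$ consist of the nonzero vectors among the queries of the reference run and $x-\hat x$, scaled to Euclidean length one. Both $U$ and the $p_i$ are determined independently of $\Phi$. For a fixed vector $v$, the bound of [Ach03] gives
$$\Pr\big[\,\big|\|\Phi v\|_2^2-\|v\|_2^2\big|>t\|v\|_2^2\,\big]\le2e^{-kt^2/12}.$$
Apply this to $v=\gamma^\top u\pm p_i$ for $u\in U$. By polarization,
$$|\langle u,\gamma w_i\rangle|=\big|\langle\gamma^\top u,p_i\rangle-\langle\Phi\gamma^\top u,\Phi p_i\rangle\big|\le t$$
except with probability $4e^{-kt^2/12}$. Hence $U\subset K$ except with probability $4(T+1)M|\Gamma|e^{-kt^2/12}=1/20$.

A Euclidean unit vector $u\in K$ has $\|u\|=1$, and its only subgradient is $u$. So when $U\subset K$, induction on the queries shows that the true run equals the reference run. In that case we also have $\|x-\hat x\|=\|x-\hat x\|_2$.

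The true error is therefore at least $1/2$ with probability at least $4/5$. Fix $\Phi$ and the $p_i$ so that this remains true. By Markov's inequality, with probability at least $3/5$ training produces a code that errs by at least $1/2$ at least half of the time. ∎

For example, invariance under the cyclic shifts of a signal does not help, since there are only $d$ of them.

**Remark 3.3.** Invariance of a matrix norm under all rotations on the left does not help either. On $d\times d$ matrices consider $\|x\|'=\max_{u\in K}\|xu\|_2$, with data $e_1p_i^\top$. The optimum is again at most $t$.

In the reference run, answer each query by its operator norm and the subgradient $au^\top$, where $(a,u)$ is a top singular pair chosen by a fixed rule. Whenever $u\in K$ this answer is valid for $\|\cdot\|'$, and we let the true oracle give it. Put these vectors $u$ into $U$, together with the normalized first row of the final error. Since $\|x\|'\ge\|x^\top e_1\|$, the same proof gives the same bound for codes of $\lfloor d/4\rfloor$ bits.

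## 4 Invariant norms and efficient improper PCA

We treat vectors and matrices together. Let $\mathcal M=\bigoplus_i\mathbb R^{n_i\times n_i}$ be a space of block-diagonal $n\times n$ matrices, so that $n=\sum_i n_i$ and $d=\sum_i n_i^2$. A norm on $\mathcal M$ is *invariant* if
$$\|UxU'\|=\|x\|\quad\text{for all orthogonal } U,U'\in\mathcal M.$$
Blocks of size one give exactly the norms invariant under sign changes. A single block gives the unitarily invariant norms.

**Theorem 4.1.** For every invariant norm and all $\varepsilon,\delta\in(0,1)$, the class $\mathcal H_k$ can be learned in time $\mathrm{poly}(d,1/\varepsilon,1/\delta,\log(1/\beta))$ with either of the following guarantees:

- (a) length $\tilde O(k^2/\delta^4)$, ratio $1$ and bias $\delta$;
- (b) length $\tilde O(k^4/\varepsilon^4)$, ratio $1+\varepsilon$ and bias $\delta$.

In (b), the length depends only polylogarithmically on $1/\delta$. By Lemma 2.2, the theorem follows from the case $q=1$ of its empirical version, after rescaling $\delta$ and $\beta$ by constants.

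**Theorem 4.2.** For every invariant norm, every $q\in[1,\infty]$ and every $X\in\mathcal M^N$, one can find in time $\mathrm{poly}(d,N,1/\varepsilon,\log(1/\beta))$, with probability $1-\beta$,

- (a) a subspace $V$ of dimension $O(k^2\varepsilon^{-4}\log^3(2dN/\beta))$ with $\mathrm{cost}(X,V)\le\mathrm{opt}_k(X)+\varepsilon\|X\|_{(q)}$;
- (b) a subspace $V$ of dimension $O(k^4\varepsilon^{-4}\log^5(2dN/\beta))$ with $\mathrm{cost}(X,V)\le(1+\varepsilon)\,\mathrm{opt}_k(X)$.

As an illustration, apply Theorem 4.1(a) to $xx^\top$ in the operator norm. This achieves the lifted reconstruction error behind the spectral autoencoder theorem [HM16, Theorem 3.2], without its regularity bound $\tau$. The length drops from $O(\tau^4k^4/\delta^4)$ to $\tilde O(k^2/\delta^4)$, although the encoder is now a convex program instead of a linear map.

### 4.1 Improper PCA: overview

The method of [HM16] is to find one compressible convex set containing the reconstructions of all hypotheses. No such set exists here, even for $\ell_1$ and $k=1$. Indeed, every matrix in $\{\pm1/d\}^{d\times N}$ is an average of $d$ matrices, each with one nonzero row and columns of norm one. We therefore use a family of convex sets, and search within the family.

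For a tuple $A=(A_1,\dots,A_m)$ in $\mathcal M$, write $A(y)=\sum_ly_lA_l$.

**Definition 4.3.** A matrix $W\succeq0$ in $\mathcal M$ is an *envelope* of $A$ if $A_l=W^{1/2}B_lW^{1/2}$ for some $B_l\in\mathcal M$ satisfying
$$\sum_lB_lB_l^\top\preceq I,\qquad\sum_lB_l^\top B_l\preceq I. \tag{4.1}$$
Let $Q(W)$ be the set of all $Z=(A(y_1),\dots,A(y_N))$, where $A$ is a tuple of any length with envelope $W$, and $\|y_j\|_2\le2\|x_j\|$.

After rescaling each block, we may assume that a matrix whose only nonzero singular value is $1$ has norm $1$. Then
$$\|x\|_{\rm op}\le\|x\|\le\|x\|_{\rm nuc},\qquad\|x\|_F\le\sqrt n\,\|x\|,\qquad\|g\|_F\le\sqrt n\,\|g\|_* , \tag{4.2}$$
and (2.1) holds automatically. Put $\nu=2+\lceil\log_2n\rceil$. We also scale the data so that $\|X\|_{(q)}=1$.

> **Algorithm 1: improper PCA in an invariant norm**
>
> Set $\rho=10\nu k/\varepsilon$ and $W=0$.
>
> 1. **Search.** Repeat $\lceil16n^3\rho^2\rceil+1$ times:
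>    - If $\|W\|>\rho+1$, let $C$ be minus the symmetric part of a subgradient at $W$.
>    - Otherwise compute $\bar W$, $Z\in Q(\bar W)$ and $C$ by Lemma 5.5, and record $Z$.
>    - Replace $W$ by $(W+C/(16n^2))_+$.
> 2. **Rounding.** Take the recorded $Z=(A(y_j))_j$ that minimizes $\|X-Z\|_{(q)}$. Return the span of $A(\gamma_1),\dots,A(\gamma_r)$, where the $\gamma_s$ are independent standard Gaussian vectors and $r=\lceil32(4\rho+6)^2\varepsilon^{-2}\ln(4nN/\beta)\rceil$.

**Proof overview of Theorem 4.2.** Suppose first that all blocks have size one, so envelopes are nonnegative vectors. The optimal subspace has an envelope $w^\circ$ of norm $O(k)$. If we knew it, we could optimize over $Q(w^\circ)$ and round.

Given a guess $w$, we optimize over $Q(w)$ and obtain a dual solution $(g_j)$. Let $S$ be the set of coordinates where $w^\circ>w$. Deleting these coordinates makes the optimal solution feasible. As measured by the dual solution, the deletion costs at most $\mu(S)$, where $\mu_i=\sum_j|g_{ji}x_{ji}|$ has total mass at most one.

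We do not know $S$. However, $\mu(S)\le\langle\mu/w,w^\circ\rangle$, and this bound is *linear* in the unknown envelope. Also $\langle\mu/w,w\rangle\le1$. So either the guess is good, or $\mu/w$ separates it from a fixed large multiple of $w^\circ$.

For matrices there are two further obstacles. The cost of deletion is quadratic in the deleted projection, and the guess need not commute with the true envelope. Lemmas 5.4 and 5.5 deal with them.

## 5 Analysis of improper PCA

We use the standard facts (T1)–(T4) collected in Appendix C.

### 5.1 Envelopes

An envelope remains an envelope when it is increased. Indeed, if $W\preceq W'$, then $W^{1/2}=W'^{1/2}c$ for the contraction $c=(W'^{1/2})^\dagger W^{1/2}$. The matrices $cB_lc^\top$ again satisfy (4.1).

**Lemma 5.1.** Every subspace $F\subset\mathcal M$ of dimension $k$ has a basis $A$ such that $\|y\|_2\le\|A(y)\|$ for all $y$, and such that $A$ has an envelope $W^\circ$ with $\|W^\circ\|\le2k$.

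*Proof.* Choose the basis so that the minimum-volume ellipsoid containing $\{y:\|A(y)\|\le1\}$ is the Euclidean unit ball. This gives the first property. By John's theorem [Joh48], there are vectors $u_i$ and weights $c_i>0$ with
$$\|u_i\|_2=\|A(u_i)\|=1,\qquad\sum_ic_iu_iu_i^\top=I,\qquad\sum_ic_i=k.$$
Take a blockwise singular value decomposition $c_iA(u_i)=U_i\Lambda_iV_i^\top$. Concatenate the matrices $U_i\Lambda_i^{1/2}$ horizontally into $L$, and the matrices $V_i\Lambda_i^{1/2}$ into $R$. Put
$$W^\circ=LL^\top+RR^\top=\sum_i\big(U_i\Lambda_iU_i^\top+V_i\Lambda_iV_i^\top\big).$$
By invariance, $\|W^\circ\|\le2\sum_ic_i=2k$.

We have $A_l=\sum_iu_{il}\,c_iA(u_i)=LD_lR^\top$, where $D_l=\bigoplus_iu_{il}I_n$ and $\sum_lD_l^2=I$. Since $LL^\top\preceq W^\circ$ and $RR^\top\preceq W^\circ$, we can write $L=(W^\circ)^{1/2}L_0$ and $R=(W^\circ)^{1/2}R_0$, with contractions $L_0,R_0$ given by the pseudo-inverse.

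The matrices $B_l=L_0D_lR_0^\top$ lie in $\mathcal M$, and
$$\sum_lB_lB_l^\top\preceq L_0\Big(\sum_lD_l^2\Big)L_0^\top\preceq I.$$
The other half of (4.1) is symmetric. ∎

### 5.2 Optimizing over $Q(W)$ and rounding

**Lemma 5.2.** In time $\mathrm{poly}(d,N,\|W\|,1/\varepsilon)$ one can compute $Z\in Q(W)$, with its representation, and $G$ with $\|G\|_{(q)}^*\le1$, such that
$$\|X-Z\|_{(q)}\le\langle G,X-Z'\rangle+\varepsilon\qquad\text{for all }Z'\in Q(W).$$

*Proof.* The constraints (4.1) are linear matrix inequalities in $\Sigma=\sum_l\mathrm{vec}(B_l)\,\mathrm{vec}(B_l)^\top$. A matrix $\zeta_j$ equals $B(y_j)$ for some $\|y_j\|_2\le2\|x_j\|$ exactly when
$$\begin{pmatrix}\Sigma&\mathrm{vec}\,\zeta_j\\(\mathrm{vec}\,\zeta_j)^\top&4\|x_j\|^2\end{pmatrix}\succeq0 .$$
So $Q(W)$ is a linear image of a compact spectrahedron. Euclidean projection onto it is a semidefinite program, and factoring $\Sigma$ recovers a representation.

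By Cauchy–Schwarz, $\|B(y)\|_{\rm op}\le\|y\|_2$. By (T2) and (4.2), $Q(W)$ therefore lies in the Euclidean ball of radius $D=2\|W\|\sqrt{nN}$. Subgradients of $\|\cdot\|_{(q)}$ have Euclidean length at most $D'=\sqrt{nN}$.

Start from $Z_1=0$. Let $G_s$ be a subgradient at $X-Z_s$, and let $Z_{s+1}$ be the projection of $Z_s+\frac{D}{D'\sqrt T}G_s$ onto $Q(W)$. The regret bound for online gradient descent [Zin03] states that
$$\frac1T\sum_{s\le T}\langle G_s,Z'-Z_s\rangle\le \frac{DD'}{\sqrt T}\qquad\text{for all }Z'\in Q(W).$$
Take $T\ge(DD'/\varepsilon)^2$, and let $Z$ and $G$ be the averages of the iterates. By convexity,
$$\|X-Z\|_{(q)}\le\frac1T\sum_s\langle G_s,X-Z_s\rangle\le\langle G,X-Z'\rangle+\varepsilon.\qquad∎$$

**Lemma 5.3.** Let $Z=(A(y_j))_j\in Q(W)$, and let $r\ge32\max(1,\|W\|)^2\varepsilon^{-2}\ln(4nN/\beta)$. With probability $1-\beta$, the span $V$ of $A(\gamma_1),\dots,A(\gamma_r)$ satisfies $\mathrm{dist}(z_j,V)\le\varepsilon\|x_j\|$ for all $j$.

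*Proof.* Fix a unit vector $y$, and put $\xi_s=\langle\gamma_s,y\rangle$. Then
$$\frac{\sum_s\xi_s\gamma_s}{\|\xi\|_2^2}=y+\frac{\gamma'}{\|\xi\|_2},$$
where $\gamma'$ is a standard Gaussian vector in $y^\perp$. By (T2),
$$\mathrm{dist}(A(y),V)\le\|W\|\,\|B(\gamma')\|_{\rm op}/\|\xi\|_2.$$

The sums in (4.1) are unchanged by an orthonormal change of coordinates in $\mathbb R^m$, and they decrease when a coordinate is dropped. So (T4) gives $\|B(\gamma')\|_{\rm op}\le\sqrt{2\ln(4nN/\beta)}$, except with probability $\beta/(2N)$. The chi-square Chernoff bound gives $\|\xi\|_2^2\ge r/4$, except with probability $e^{-r/4}\le\beta/(2N)$.

Together these give $\mathrm{dist}(A(y),V)\le\varepsilon/2$. Apply this to the direction of each nonzero $y_j$, and use $\|y_j\|_2\le2\|x_j\|$. ∎

### 5.3 The cost of deleting a projection

**Lemma 5.4.** Given $x,g\in\mathcal M$, one can compute $\mu\succeq0$ in $\mathcal M$ with $\mathrm{tr}\,\mu\le4\|x\|\|g\|_*$ such that, for every orthogonal projection $\Pi\in\mathcal M$,
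$$\langle g,\,x-\Pi x\Pi\rangle\le\langle\mu,\,I-\Pi\rangle .$$

*Proof.* Both sides are sums over blocks, so we construct $\mu$ in one block at a time. Take full singular value decompositions
$$x=\sum_as_au_av_a^\top,\qquad g=\sum_bt_bu'_bv_b'^\top,$$
with the singular values in decreasing order. Put $\kappa=\sum_as_at_a$ and $S=I-\Pi$. Then $x-\Pi x\Pi=Sx+xS-SxS$.

Let $E$ be the symmetric part of $xg^\top+g^\top x$. The linear terms satisfy
$$\langle g,Sx+xS\rangle=\langle E,S\rangle\le\langle E_+,S\rangle,$$
and $\mathrm{tr}\,E_+\le2\kappa$ by (T3).

For the quadratic term, the ordering gives $s_at_b\le s_at_a+s_bt_b$. Hence
$$\begin{aligned}|\langle g,SxS\rangle|&=\Big|\sum_{a,b}s_at_b\,(u_b'^\top Su_a)(v_a^\top Sv'_b)\Big|\\
&\le\frac12\sum_{a,b}(s_at_a+s_bt_b)\big[(u_b'^\top Su_a)^2+(v_a^\top Sv'_b)^2\big].\end{aligned}$$
In each term, sum over the index that does not appear in the weight. For example, $\sum_b(u_b'^\top Su_a)^2=\langle u_au_a^\top,S\rangle$. The bound becomes $\langle\mu',S\rangle$, where
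$$\mu'=\frac12\sum_as_at_a\big(u_au_a^\top+v_av_a^\top+u'_au_a'^\top+v'_av_a'^\top\big).$$
Take $\mu=E_++\mu'$, whose trace is at most $4\kappa$. By (T3), the values of $\kappa$ over all blocks sum to at most $\|x\|\|g\|_*$. ∎

### 5.4 A bad guess can be separated

Fix an optimal subspace $F$, which we may take to have dimension exactly $k$. Let $A^\circ$ and $W^\circ$ be its basis and envelope from Lemma 5.1. The algorithm knows none of these.

**Lemma 5.5.** Given $W\succeq0$, one can compute in time $\mathrm{poly}(d,N,\|W\|,1/\varepsilon)$ a matrix $\bar W\succeq 0$, a point $Z\in Q(\bar W)$ and a symmetric $C\in\mathcal M$ such that
$$\|\bar W\|\le4\|W\|+2,\qquad\|C\|_F\le4n,\qquad\langle C,W\rangle\le4,$$
and
$$\|X-Z\|_{(q)}\le\mathrm{opt}_k(X)+\varepsilon+\nu\langle C,W^\circ\rangle. \tag{5.1}$$

*Proof.* **Step 1: coarsening the spectrum.** To the $i$-th block $W_i$ add $(\mathrm{tr}\,W_i/n_i+1/n)I$. Then round every eigenvalue up to an integer power of two, and call the result $\bar W$. We have $\bar W\succeq W$ and $\bar W\succeq I/n$. By (T1) and (4.2), $\|\bar W\|\le2(2\|W\|+1)$.

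Before rounding, the $i$-th block has condition number at most $n_i+1$. So each block of $\bar W$ has at most $\nu$ eigenspaces. Let $P_s$ project, in every block, onto the $s$-th eigenspace, or onto zero if there is none. Define
$$\mathcal P(z)=\sum_{s\le\nu}P_szP_s .$$
This map preserves positivity and trace, and $\mathcal P(z)$ commutes with $\bar W$ for every $z\in\mathcal M$. For $z\succeq0$, Cauchy–Schwarz gives $\|z^{1/2}v\|_2^2\le\nu\sum_s\|z^{1/2}P_sv\|_2^2$ for all $v$. This is the pinching inequality $z\preceq\nu\mathcal P(z)$.

**Step 2: the cut.** Apply Lemma 5.2 to $\bar W$, obtaining $Z$ and $G=(g_j)$. Let $\mu$ be the sum of the matrices that Lemma 5.4 gives for the pairs $(x_j,g_j)$. By Hölder's inequality, $\mathrm{tr}\,\mu\le4$. Set
$$C=\bar W^{-1}\mathcal P(\mu).$$
The two factors commute, so $C\succeq0$. Thus $\langle C,W\rangle\le\langle C,\bar W\rangle\le4$ and $\|C\|_F\le\mathrm{tr}\,C\le4n$.

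**Step 3: truncating the optimum.** Let $\Delta_j=A^\circ(y_j)$ be a point of $F$ nearest to $x_j$. Then $\|y_j\|_2\le\|\Delta_j\|\le2\|x_j\|$.

The matrix $H=\nu\mathcal P(W^\circ)$ satisfies $H\succeq W^\circ$, so it is an envelope of $A^\circ$. It also commutes with $\bar W$. Diagonalize $H$ and $\bar W$ simultaneously in each block. Let $\Pi$ project onto the common eigenvectors on which $H$ is at most $\bar W$. Then
$$\Pi H\Pi\preceq\bar W,\qquad I-\Pi\preceq\bar W^{-1}H .$$
Since $\Pi H^{1/2}=H^{1/2}\Pi=(\Pi H\Pi)^{1/2}$, the tuple $(\Pi A_l^\circ\Pi)_l$ has envelope $\Pi H\Pi$, and hence envelope $\bar W$. Therefore $(\Pi\Delta_j\Pi)_j\in Q(\bar W)$, and Lemma 5.2 gives
$$\|X-Z\|_{(q)}-\varepsilon\le\sum_j\langle g_j,\Pi(x_j-\Delta_j)\Pi\rangle+\sum_j\langle g_j,x_j-\Pi x_j\Pi\rangle .$$
The first sum is at most $\mathrm{opt}_k(X)$, by (T1) and Hölder's inequality. By Lemma 5.4, the second is at most
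$$\langle\mu,I-\Pi\rangle\le\nu\,\mathrm{tr}\big(\mu\bar W^{-1}\mathcal P(W^\circ)\big)=\nu\langle C,W^\circ\rangle .$$
The last equality holds because $\bar W^{-1}$ commutes with every $P_s$. ∎

### 5.5 Proof of Theorem 4.2

**Part (a).** Put $W^\star=5\nu W^\circ/\varepsilon$, so that $\|W^\star\|\le\rho$. Call an iteration of Algorithm 1 *successful* if it records a point $Z$ with $\|X-Z\|_{(q)}\le\mathrm{opt}_k(X)+2\varepsilon$. We claim that every other iteration satisfies
$$\langle C,W^\star-W\rangle\ge1,\qquad\|C\|_F\le4n. \tag{5.2}$$
If $\|W\|>\rho+1$, the inner product is at least $\|W\|-\|W^\star\|\ge1$, and $\|C\|_F\le\sqrt n$. Otherwise (5.1) forces $\nu\langle C,W^\circ\rangle>\varepsilon$. This means $\langle C,W^\star\rangle>5$, while $\langle C,W\rangle\le4$. The claim follows.

By (5.2),
$$\Big\|W^\star-W-\frac{C}{16n^2}\Big\|_F^2\le\|W^\star-W\|_F^2-\frac1{16n^2}.$$
Taking the positive part is Euclidean projection onto the positive semidefinite cone, so it does not increase the distance to $W^\star$. The squared distance starts at $\|W^\star\|_F^2\le n\rho^2$. Hence some iteration is successful, and the point chosen for rounding has error at most $\mathrm{opt}_k(X)+2\varepsilon$.

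That point lies in $Q(\bar W)$ for some $\|\bar W\|\le4\rho+6$. By Lemma 5.3, with probability $1-\beta$ the output has cost at most $\mathrm{opt}_k(X)+3\varepsilon$. Its dimension is $O(k^2\nu^2\varepsilon^{-4}\ln(4nN/\beta))$. Replacing $\varepsilon$ by $\varepsilon/3$ proves (a).

**Part (b).** Compute $V_0$ by Lemma 3.1. Subtract from each $x_j$ a nearest point of $V_0$, and call the residuals $X'$. With $k'=\min(d,k+\dim V_0)$ we have
$$\|X'\|_{(q)}\le27\sqrt k\,\mathrm{opt}_k(X),\qquad\mathrm{opt}_{k'}(X')\le\mathrm{cost}(X',F+V_0)\le\mathrm{opt}_k(X).$$
If $X'=0$, return $V_0$. Otherwise apply (a) to $X'$ with parameters $k'$ and $\varepsilon/(27\sqrt k)$, obtaining $V_1$. Then
$$\mathrm{cost}(X,V_0+V_1)\le\mathrm{cost}(X',V_1)\le(1+\varepsilon)\,\mathrm{opt}_k(X).$$
Since $k'=O(k\log 2N)$, the dimension is as stated. Running each stage with failure probability $\beta/2$ completes the proof. ∎

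## 6 Conclusions

Unrestricted linear decoders can be learned improperly, to any accuracy, in every unconditional norm and every unitarily invariant norm. For general norms the achievable ratio jumps to $\tilde\Theta(\sqrt k)$, and nonlinear codes do not help.

We do not claim that the exponents in the code length are optimal. Our lower bound is for the oracle model, so it leaves open particular norms with an explicit description and little symmetry. The earthmover norm is a natural next case.

## A Proof of Lemma 2.2

Let $\|x\|\le1$. A point $z\in V$ nearest to $x$ has $\|z\|\le2$, so $\|z\|_2\le2d^2$ by (2.1). If $P$ and $P'$ are the orthogonal projections onto $V$ and $V'$, comparing $z$ with $P'z$ gives
$$|\mathrm{dist}(x,V)-\mathrm{dist}(x,V')|\le2d^4\|P-P'\|_{\rm op}.$$
So the $[0,1]$-valued functions $\mathrm{dist}(\cdot,V)$ have a uniform $\delta/3$-net of size $(2d/\delta)^{O(d^2)}$. Hoeffding's inequality and a union bound prove the first claim.

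For the code, write $z$ in an orthonormal basis of $V$, and round each coordinate to a multiple of $\delta/d^3$. ∎

## B Proof of Lemma 3.1

Write $x_j=\Delta_j+f_j$, where $\Delta_j$ is a nearest point in an optimal subspace. Put $\eta_j=\|f_j\|+\theta$ for some $\theta>0$, which appears only in the analysis. Let $\eta_{(1)}\ge\dots\ge\eta_{(N)}$ be these numbers in sorted order. Set $m=32k$ and $\lambda=1+\sqrt m$.

The algorithm keeps a set $J$ of indices, initially $[N]$. In a round with $|J|=M$, it draws $m$ independent uniform indices from $J$ and forms the span of those examples. It repeats this $O(\log(2N/\beta))$ times, and keeps the span for which the $\lceil M/2\rceil$-th smallest distance over $J$ is least. It adds this span to $V_0$, and removes the $\lceil M/2\rceil$ closest indices from $J$. There are at most $\log_2(2N)$ rounds.

Consider one draw $j_1,\dots,j_m$, together with a further uniform index $j_0\in J$. Let $P$ be the orthogonal projection of $\mathbb R^{m+1}$ onto the space of relations
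$$\Big\{c:\ \sum_sc_s\Delta_{j_s}/\eta_{j_s}=0\Big\}.$$
Since $\mathrm{tr}(I-P)\le k$, exchangeability gives $\mathbb E(1-P_{00})\le1/32$. So $P_{00}\ge1/2$ except with probability $1/16$.

In that case $c=Pe_0/P_{00}$ is a relation with $c_0=1$ and $\sum_{s\ge1}c_s^2\le1$. Therefore
$$\mathrm{dist}\big(x_{j_0},\mathrm{span}(x_{j_1},\dots,x_{j_m})\big)\le\eta_{j_0}\Big\|\sum_sc_sf_{j_s}/\eta_{j_s}\Big\|\le\lambda\eta_{j_0}.$$
By Markov's inequality, with probability at least $3/4$ over the draw, this bound fails for at most $M/4$ choices of $j_0$. Fewer than $M/4$ indices have $\eta_j>\eta_{(\lceil M/4\rceil)}$. For such a draw, more than half of $J$ is therefore within distance $\lambda\eta_{(\lceil M/4\rceil)}$ of the span.

With probability $1-\beta$, every round contains such a draw. Give the indices removed in a round the labels $i=\lfloor M/2\rfloor+1,\dots,M$. Then the example labelled $i$ is within $\lambda\eta_{(\lceil i/4\rceil)}$ of $V_0$. It follows that
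$$\mathrm{cost}(X,V_0)\le4\lambda\|\eta\|_q\le27\sqrt k\,(\mathrm{opt}_k(X)+N\theta).$$
Letting $\theta\to0$ proves the lemma. ∎

## C Toolbox

Write $\sigma(x)$ for the decreasing singular values of a block, and $\prec_w$ for weak majorization. We use two classical facts; see [Bha97].

- Horn's inequality states that $\sigma(ab)\prec_w\sigma(a)\sigma(b)$, with the product taken entrywise.
- If $s\prec_ws'$ for nonnegative vectors, then $s$ is a convex combination of signed permutations of $s'$.

By the second fact, an invariant norm has $\|x\|\le\|x'\|$ whenever $\sigma(x)\prec_w\sigma(x')$ in every block. Together with Horn's inequality, this gives (T1) and (T2).

**(T1)** For a projection $\Pi$, we have $\|\Pi x\Pi\|\le\|x\|$. If $0\preceq W\preceq W'$, then $\|W\|\le\|W'\|$. Replacing each block $W_i\succeq0$ by $(\mathrm{tr}\,W_i/n_i)I$ does not increase the norm.

**(T2)** For $W\succeq0$, we have $\|W^{1/2}zW^{1/2}\|\le\|z\|_{\rm op}\|W\|$.

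**(T3)** In each block, the nuclear norms of $xg^\top$ and $g^\top x$ are at most $\sum_a\sigma_a(x)\sigma_a(g)$, by Horn's inequality. The sum of these quantities over all blocks equals $\langle g,UxU'\rangle$ for suitable orthogonal $U,U'\in\mathcal M$. It is therefore at most $\|x\|\|g\|_*$.

**(T4)** [Tro12, Theorem 1.5] If $n\times n$ matrices $B_l$ satisfy (4.1) and $\gamma$ is a standard Gaussian vector, then $\Pr[\|B(\gamma)\|_{\rm op}\ge s]\le2ne^{-s^2/2}$ for all $s\ge0$.
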